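# An Elementary Proof of a Lower Bound for Multi-Armed Bandits with Expert Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the $\Omega\left(\sqrt{KT\frac{\ln N}{\ln K}}\right)$ regret lower bound of Seldin and Lugosi (2016) for bandits with $K$ arms, $N$ experts, and $T$ rounds. The proof uses no information theory. It rests on the inequality of arithmetic and geometric means and on one observation: the product of the likelihoods of the $K$ candidates for the best arm does not depend on the forecaster. The assumptions are unchanged, and the constant improves slightly, to $1/7$.

## 1. Introduction

In the bandit problem with expert advice (Auer et al., 2002), a forecaster repeatedly pulls one of $K$ arms after hearing the recommendations of $N$ experts, and learns only the loss of the arm it pulled. Its regret after $T$ rounds is the amount by which its total loss exceeds that of the best expert.

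The EXP4 algorithm of Auer et al. (2002) has expected regret $O(\sqrt{KT\ln N})$. For $N\ge 2K$, Kale (2014) improved this to $O(\sqrt{KT\ln(N/K)})$. In the other direction, Seldin and Lugosi (2016) showed that an oblivious adversary can force regret $\Omega(\sqrt{KT\ln N/\ln K})$. Kale's rate was later matched by Ito (2024) and Cesa-Bianchi et al. (2025) for restricted forecasters, and by Chase et al. (2025) for all forecasters. The last proof is considerably longer and uses an adaptive adversary, so it does not cover the oblivious model studied here.

The proof of Seldin and Lugosi concatenates independent bandit games and applies to each the $\Omega(\sqrt{KT})$ bound of Auer et al. (2002). Nearly all the work lies in that cited bound. Its shortest proofs known to us (Bubeck and Cesa-Bianchi, 2012; Garivier et al., 2019; Lattimore and Szepesvári, 2020) follow a common plan. They run the forecaster in a reference environment and count its expected pulls of each arm. They then convert the counts into Kullback–Leibler divergences by the chain rule, and convert the divergences into probabilities by the Pinsker or Bretagnolle–Huber inequality.

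We show that none of these steps is needed. Suppose that one unknown arm is good and the others are equally bad. Whichever arm the forecaster pulls, that arm is good under exactly one of the $K$ hypotheses. Hence the *product* of the $K$ likelihoods of the observed losses is the same for every forecaster. The inequality of arithmetic and geometric means (AM–GM) turns this product directly into a lower bound on the probability of pulling a bad arm.

To our knowledge, this use of the product is new. The other ingredients are borrowed. The concatenation of games is due to Seldin and Lugosi. The instance with one good arm is that of Auer et al., in the symmetric form of Bubeck and Cesa-Bianchi, and the view of each round as a test appears in Bubeck et al. (2013). The summed geometric mean of several distributions is the *affinity* of Matusita (1967), and relations between affinities and classification error are classical (e.g., Kirmani, 1976; Bhattacharya and Toussaint, 1982). To get the stated constant for two arms, we use the usual random walk argument (Cover, 1965; Cesa-Bianchi et al., 1997) with a standard fourth-moment estimate.

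## 2. Problem Setting

Write $[K]=\{1,\dots,K\}$. Before play begins, the adversary fixes advice $e_{h,t}\in[K]$ for all $h\in[N]$ and $t\in[T]$, and draws a table of losses $X_t^a\in\{0,1\}$ from a distribution $P$. In round $t$ the forecaster sees $e_{1,t},\dots,e_{N,t}$, pulls an arm $A_t$, and observes $X_t^{A_t}$. It may use private randomness, which is independent of the adversary's. Its *pseudo regret* is

$$
R(P,e)=\mathbb E_P\left[\sum_{t=1}^T X_t^{A_t}\right]-\min_{h\in[N]}\mathbb E_P\left[\sum_{t=1}^T X_t^{e_{h,t}}\right].
$$

Moving the minimum inside the expectation can only increase this quantity. So some fixed loss table gives the forecaster expected regret at least $R(P,e)$.

## 3. Main Result

**Theorem 1** *Let $K\ge2$, $M\ge1$, and $n>K/(4\ln(4/3))$ be integers, and let $N=K^M$ and $T=Mn$. There are advice $e$ and loss distributions $P_1,\dots,P_N$ such that every randomized forecaster satisfies*

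$$
\max_{h\in[N]}R(P_h,e)\;\ge\;\frac1N\sum_{h=1}^N R(P_h,e)\;\ge\;\frac17\sqrt{KT\,\frac{\ln N}{\ln K}}\,.
$$

*In particular, the same lower bound holds for the minimax regret against an oblivious adversary.*

This is Theorem 1 of Seldin and Lugosi (2016), with $1/7=0.1428\ldots$ in place of their constant $c=(\sqrt2-1)/\sqrt{32\ln(4/3)}=0.1365\ldots$.

Their statement speaks of a single loss distribution. As in the construction they cite, it must be understood to have a parameter hidden from the forecaster, here $h$. Otherwise the forecaster could always pull an arm of least mean loss and have nonpositive pseudo regret. If the minimum over experts is taken inside the expectation, Theorem 1 shows that the single distribution $\frac1N\sum_hP_h$ works against all forecasters.

## 4. Proof of the Main Result

We first prove the bound for one game without experts.

**Theorem 2** *Let $K\ge2$ and $n>K/(4\ln(4/3))$. There is a joint distribution of a uniformly random arm $J$ and an $n$-round binary loss table $X$ such that every deterministic forecaster satisfies*

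$$
\mathbb E\left[\sum_{t=1}^n\left(X_t^{A_t}-X_t^J\right)\right]\ge\frac17\sqrt{Kn}\,. \tag{1}
$$

**Proof.** Suppose first that $K\ge3$, and set

$$
\Delta=\frac12\sqrt{\frac Kn},\qquad p=\frac{1+\Delta}2,\qquad q=\frac{1-\Delta}2 .
$$

By assumption, $\Delta^2<\ln(4/3)<3/10$. Given $J$, let the losses be independent Bernoulli variables, with mean $q$ on arm $J$ and mean $p$ on the other arms. The left side of (1) is then $\Delta\sum_{t=0}^{n-1}\delta_t$, where $\delta_t=\mathbb P(A_{t+1}\ne J)$.

*The product of the likelihoods.* Fix $t<n$. A sequence $y\in\{0,1\}^t$ of observed losses determines the arms $A_1,\dots,A_{t+1}$. Let $L_j(y)$ be the probability of observing $y$ given $J=j$. It is a product with one factor for each round $s\le t$. If $y_s=1$, that factor is $q$ for $j=A_s$ and $p$ for the other $K-1$ values of $j$. If $y_s=0$, the roles of $p$ and $q$ are exchanged. Thus, whatever the forecaster does, $\prod_jL_j(y)$ consists of a factor $qp^{K-1}$ for each one in $y$ and a factor $pq^{K-1}$ for each zero. By the binomial theorem,

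$$
\sum_{y}\Bigg(\prod_{j=1}^KL_j(y)\Bigg)^{1/K}=\rho^{\,t},\qquad\text{where }\ \rho=p\,(q/p)^{1/K}+q\,(p/q)^{1/K}. \tag{2}
$$

*The probability of a bad pull.* For each $y$, multiply the likelihood with $j=A_{t+1}(y)$ by $1/4$ and each of the others by $2$. These weights have product $2^{K-3}\ge1$, so (2) and AM–GM give

$$
\rho^{\,t}\le\sum_y\frac1K\Bigg(\frac14L_{A_{t+1}(y)}(y)+2\sum_{j\ne A_{t+1}(y)}L_j(y)\Bigg)=\frac14(1-\delta_t)+2\delta_t=\frac14+\frac74\,\delta_t . \tag{3}
$$

*The constant.* Since $\Delta^2<3/10$,

$$
\ln\frac pq=2\Delta\left(1+\frac{\Delta^2}3+\frac{\Delta^4}5+\cdots\right)\le2\Delta\left(1+\frac{\Delta^2}{3(1-\Delta^2)}\right)\le\frac{16\Delta}7 .
$$

AM–GM with weights $p$ and $q$ gives $\rho\ge(q/p)^{\Delta/K}\ge e^{-4/(7n)}$. By AM–GM again,

$$
\frac1n\sum_{t=0}^{n-1}\rho^{\,t}\ge\rho^{(n-1)/2}\ge e^{-2/7}>\frac34 .
$$

Averaging (3) over $t$ now yields $\frac1n\sum_t\delta_t\ge2/7$. The left side of (1) is therefore at least $2\Delta n/7=\sqrt{Kn}/7$.

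*Two arms.* For $K=2$, let the $X_t^1$ be independent fair bits and let $X_t^2=1-X_t^1$. Let $J$ be the arm of smaller total loss, with ties broken by a fair coin. Every forecaster has expected loss $n/2$, while arm $J$ has loss $(n-|S|)/2$, where $S=\sum_t(X_t^1-X_t^2)$. As a sum of $n$ independent fair signs, $S$ has $\mathbb ES^2=n$ and $\mathbb ES^4=3n^2-2n$. AM–GM gives $3S^2\le2\sqrt{3n}\,|S|+S^4/(3n)$, and taking expectations gives $\mathbb E|S|\ge\sqrt{n/3}$. So the left side of (1) is at least $\sqrt{n/12}>\sqrt{2n}/7$. ■

**Proof of Theorem 1.** Divide the rounds into $M$ consecutive blocks of length $n$. Identify the experts with the words $h\in[K]^M$, and let expert $h$ recommend arm $h_m$ throughout block $m$. Generate the losses of the blocks from independent copies $(J_m,X^{(m)})$ of the pair in Theorem 2. Then $H=(J_1,\dots,J_M)$ is a uniformly random expert. Let $P_h$ be the law of the whole loss table given $H=h$.

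Fix $m$, and condition on the forecaster's private randomness and on all losses before block $m$. This leaves the law of $(J_m,X^{(m)})$ unchanged. Since the advice is fixed, the forecaster's play in block $m$ is now a deterministic function of the losses it observes there, so (1) applies. Summing over the blocks,

$$
\frac1N\sum_hR(P_h,e)\ge\mathbb E\left[\sum_{t=1}^T\left(X_t^{A_t}-X_t^{e_{H,t}}\right)\right]\ge\frac M7\sqrt{Kn}=\frac17\sqrt{KT\,\frac{\ln N}{\ln K}}\,.\qquad ■
$$

## 5. Discussion

Identity (2) accounts for all of the forecaster's adaptivity within a block, and inequality (3) turns it into regret. Together they replace the reference environment, the pull counts, the chain rule, and Pinsker's inequality.

The separate argument for $K=2$ serves only the constant. With weight $1/2$ in place of $1/4$, inequality (3) becomes $\rho^{\,t}\le\frac12+\frac32\delta_t$ and holds for every $K\ge2$. This proves Theorem 1 with constant $1/12$ and no case distinction. The standard argument also needs extra work to reach $c$ when there are few arms. In the form given by Garivier et al. (2019, Appendix B), it yields the lower bound

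$$
n\varepsilon\left(1-\frac1K-\frac12\sqrt{\frac nK\ln\frac1{1-4\varepsilon^2}}\right),\qquad 0<\varepsilon<\frac12 .
$$

The logarithm is at least $4\varepsilon^2$, so this expression never exceeds $\frac14(1-1/K)^2\sqrt{Kn}$, which is less than $c\sqrt{Kn}$ for $K=2$ and $K=3$.

Our proof does not improve the rate. It would be interesting to know whether a product of likelihoods can also give the $\Omega(\sqrt{KT\ln(N/K)})$ bound against an oblivious adversary, as conjectured by Chase et al. (2025).
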